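# The Exact Exponential Rate of the LASSO Loss for Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASSO estimates $\beta\in\mathbb R^p$ from $y=X\beta+w\in\mathbb R^n$. When $n/p\to\delta\in(0,\infty)$ and $X$ has i.i.d. entries, its loss converges to a value predicted by state evolution. We determine the exact exponent of the probability that this prediction fails. For sub-Gaussian entries with a bounded density and regular tails, we prove a full large deviation principle. Its rate function minimizes a relative entropy over tilted solutions of the state evolution equations. For every sub-Gaussian law, including discrete ones, the exponent equals the Gaussian exponent throughout a fixed interval around the prediction. Far from the prediction, the error can localize on a few coordinates, and universality fails even for uniform entries.

## 1 INTRODUCTION

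Consider recovering a signal $\beta\in\mathbb R^p$ from the measurements

$$y=X\beta+w,\tag{1}$$

where $X$ is an $n\times p$ matrix and $w$ is noise. For $\lambda>0$, the LASSO [Tibshirani, 1996] is any measurable choice of

$$\widehat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1.\tag{2}$$

For Gaussian $X$ and $n/p\to\delta$, the loss $L_n=p^{-1}\sum_j\phi(\widehat\beta_j,\beta_j)$ converges to a constant $x_*$ [Bayati and Montanari, 2012]. Exponential bounds on its deviations, with unspecified constants, are given in [Rush, 2020], which leaves non-Gaussian designs open. Sharper finite-sample bounds for Gaussian designs appear in [Miolane and Montanari, 2021, Celentano et al., 2023, Li and Wei, 2024]. The limit $x_*$ is known to be universal [Han and Shen, 2023]. These results do not identify the exponent of $P(L_n\ge x_*+\epsilon)$, or say whether it depends on the design.

The closest work on exponents is the following. For smooth risks and Gaussian data, [Asgari et al., 2025] prove upper bounds by the Kac–Rice formula, building on [Maillard et al., 2020]. For Gaussian designs, [Bartolucci et al., 2026] compute the rate of the minimum value in (2) by the non-rigorous replica method. [Zhu and Lu, 2026] treat averaged ridge and ridgeless risks, which depend only on the spectrum of $X$.

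We prove three results.

- The empirical law and the mean squared error of the LASSO satisfy a large deviation principle with an explicit rate function (Theorem 1).
- For every sub-Gaussian design and every sufficiently small fixed $\epsilon$, the limit of $n^{-1}\log P(L_n\ge x_*+\epsilon)$ exists and is the same as for a Gaussian design. The lower tail behaves likewise (Theorem 2).
- The Gaussian design has the largest rate function, and the inequality can be strict (Theorem 3).

A similar transition is known for the top eigenvalue of a Wigner matrix [Guionnet and Husson, 2020, Augeri et al., 2021, Cook et al., 2023]. From the last two papers we borrow the decomposition of a vector by scales, including blocks of $\sqrt n$ entries of size $n^{1/4}$. The universality classes differ: uniform entries have the Gaussian rate for the top eigenvalue, but not for the LASSO.

Our proof measures the volume of approximate solutions of the optimality conditions. This is a smoothed Kac–Rice formula, with the residual as an extra variable in the spirit of [Asgari et al., 2025]. Smoothing permits a Lindeberg exchange [Chatterjee, 2006] at exponential accuracy, and convexity makes the resulting bound tight.

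**Notation.** Soft thresholding is $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. We write $\mathcal N$ for the standard normal law, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{KL}(\mu\|\mu')=\int\log(d\mu/d\mu')\,d\mu$, also when $\mu'$ has a Lebesgue factor. Laws carry the weak topology unless stated otherwise. The constants $K,c_0>0$ may change from line to line. A term is $o_t(1)$ if it vanishes as $n\to\infty$ and then $t\to0$.

**Outline.** Section 2 defines the rate function. Section 3 states the main results and derives them from Theorem 4, which is proved in Section 4. Section 5 is a discussion.

## 2 TILTED STATE EVOLUTION

We assume $n/p\to\delta\in(0,\infty)$ and the following.

**(A1) Measurement Matrix:** The variables $\sqrt nX_{ij}$ are i.i.d. with a law $\nu$ of mean 0 and variance 1. Its log-Laplace transform $\Lambda$ satisfies $\kappa_0:=\sup_{t\neq0}2\Lambda(t)/t^2<\infty$.

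**(A2) Signal:** $\beta$ is deterministic, and its empirical law converges in $W_2$ to a law $p_B$ that is not concentrated at 0.

**(A3) Measurement Noise:** $w$ is deterministic, and its empirical law converges in $W_2$ to a law $p_W$ with second moment $\sigma^2>0$.

The results therefore apply conditionally on almost every realization of an i.i.d. signal and noise. Put $\kappa_\infty=\limsup_{|t|\to\infty}2\Lambda(t)/t^2$, and call $\nu$ *regular* if this is a limit. Bounded laws and $\mathcal N$ are regular.

For independent $B\sim p_B$ and $Z\sim\mathcal N$, the equations

$$\tau^2=\sigma^2+\delta^{-1}\mathbb E[\eta(B+\tau Z;\theta)-B]^2,\qquad \lambda=\theta\big(1-\delta^{-1}P(|B+\tau Z|>\theta)\big)\tag{3}$$

have a unique positive solution $(\tau_*,\theta_*)$ [Bayati and Montanari, 2012]. The prediction is $x_*=\mathbb E\,\phi(\eta(B+\tau_*Z;\theta_*),B)$.

### 2.1 Tilted Fixed Points

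Let $\bar\nu=\mathcal N\otimes\nu\otimes\nu\otimes\cdots$, with coordinates indexed by $0,1,2,\dots$. The reference laws for rows and columns are

$$(W,G,\xi)\sim P_r=p_W\otimes\mathcal N\otimes\bar\nu,\qquad (B,Z,\zeta)\sim P_c=p_B\otimes\mathcal N\otimes\bar\nu.$$

A *tilted fixed point* $\mathsf z$ consists of:

- laws $Q_r,Q_c$ with first marginals $p_W,p_B$ and finite entropy relative to $P_r,P_c$;
- numbers $q,m,\chi>0$;
- sequences $a,\rho\in\ell^2$ and a Hilbert–Schmidt matrix $C=(C_{ij})_{i,j\ge0}$.

Taking expectations under $Q_r,Q_c$, set

$$R=\chi(W-\sqrt q\,G-a\cdot\xi),\qquad \widehat B=\eta\Big(B+\frac{\sqrt m\,Z+\rho\cdot\zeta}{\chi};\frac\lambda\chi\Big),\tag{4}$$

and $H=\widehat B-B$, $k=P(\widehat B\ne0)/\delta$, $\omega=1/\chi-1$. We require $k\le1$ and

$$\mathbb ER^2=m,\quad \mathbb EH^2=\delta q,\quad \mathbb E[GR]=-\chi\sqrt q,\quad \mathbb E[ZH]=\delta\omega\sqrt m,\tag{5}$$

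$$\mathbb E[\xi R]=-C^T\rho,\qquad \mathbb E[\zeta H]=-\delta(\rho+Ca).\tag{6}$$

The series in (4) converge in $L^2$, because the entropy inequality gives $\mathbb E(z\cdot\xi)^2\le K(1+\mathrm{KL}(Q_r\|P_r))\|z\|^2$, and likewise for $\zeta$. The *cost* of $\mathsf z$ is

$$\mathcal H(\mathsf z)=\mathrm{KL}(Q_r\|P_r)+\frac1\delta\mathrm{KL}(Q_c\|P_c)+\Pi(k,\chi)+\sum_{i,j}\frac{C_{ij}^2}{2\kappa_{ij}},\tag{7}$$

where

$$\Pi(k,\chi)=(1-k)\log\frac{1-k}{\chi}-(1-k)+\chi\ \ge 0.$$

Here $\kappa_{00}=\kappa_0$, all other $\kappa_{ij}$ equal $\kappa_\infty$, and $0/0=0$. The *output* of $\mathsf z$ is

$$T(\mathsf z)=\big(\operatorname{law}(\widehat B,B),\ \delta(q+\|a\|^2)\big).$$

For $j\ge1$, $a_j$ represents an entry of $\widehat\beta-\beta$ of size $a_j\sqrt n$, while $a_0$ represents a block of entries of intermediate size. The sequence $\rho$ does the same for the residual. The matrix $C$ describes $X$ where these rows and columns cross.

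Call $\mathsf z$ *delocalized* if $a,\rho,C$ vanish and $\xi,\zeta\sim\bar\nu$ are independent of the other variables. Its cost and output then do not involve $\nu$. The solution of (3) is a delocalized point of cost zero, with $\tau_*=\sqrt m/\chi$ and $\theta_*=\lambda/\chi$.

### 2.2 Relation to the Optimality Conditions

The proofs use different coordinates. Let $\mu_r,\mu_c$ be laws of $(W,R,\xi)$ and $(B,U,\zeta)$ with first marginals $p_W,p_B$ and with $R,U\in L^2$. Suppose that

$$h_r=\mathrm{KL}(\mu_r\|p_W\otimes\mathrm{Leb}\otimes\bar\nu),\qquad h_c=\mathrm{KL}(\mu_c\|p_B\otimes\mathrm{Leb}\otimes\bar\nu)$$

are finite. Put $\widehat B=\eta(U;\lambda)$ and $V=U-\widehat B\in\lambda\partial|\widehat B|$. Define $H,k$ as above, $q=\mathbb EH^2/\delta$, $m=\mathbb ER^2$, and

$$A_r=W-R-a\cdot\xi,\qquad A_c=V-\rho\cdot\zeta.$$

Finite entropy and (A2) give $q,m>0$.

**Lemma 1.** *Tilted fixed points correspond bijectively to tuples $(\mu_r,\mu_c,a,\rho,C)$ satisfying $k\le1$, (6) and*

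$$c:=\mathbb E[A_rR]=\mathbb E[A_cH]/\delta.\tag{8}$$

*In these coordinates,*

$$\mathcal H=h_r+h_c/\delta+\Gamma-D(k)+\sum_{i,j}\frac{C_{ij}^2}{2\kappa_{ij}},\tag{9}$$

*where $D(k)=-(1-k)\log(1-k)-k$ and*

$$\Gamma=\frac12\log(2\pi q)+\frac{\mathbb E(A_r-cR/m)^2}{2q}+\frac1\delta\Big[\frac12\log(2\pi m)+\frac{\mathbb EA_c^2}{2m}\Big].$$

*Proof.* Let $\chi$ be the unique positive root of $\chi q+c=\omega m$. Put $G=(A_r-\omega R)/\sqrt q$ and $Z=(A_c+\chi H)/\sqrt m$. Then (4) and (5) hold. Conversely, these maps are invertible, and (5) makes both sides of (8) equal to $\omega m-\chi q$. Changing variables gives

$$\begin{aligned}\mathrm{KL}(Q_r\|P_r)&=h_r+\log\chi+\tfrac12\log(2\pi q)+\tfrac12\mathbb EG^2,\\ \mathrm{KL}(Q_c\|P_c)&=h_c-\delta k\log\chi+\tfrac12\log(2\pi m)+\tfrac12\mathbb EZ^2.\end{aligned}\tag{10}$$

Expanding the squares, the first two terms of (7) sum to

$$h_r+h_c/\delta+\Gamma+(1-k)\log\chi+\frac{(\chi q+c-\omega m)^2}{2qm}+\chi\omega.$$

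The fraction vanishes and $\chi\omega=1-\chi$, which gives (9). ∎

We record two facts. First, (6) and (8) give

$$m+\|\rho\|^2+\lambda\mathbb E|\widehat B|/\delta=\mathbb E[WR]+\mathbb E[VB]/\delta\le\sigma\sqrt m+\lambda\mathbb E|B|/\delta.\tag{11}$$

Thus $m$, $\|\rho\|$ and $\mathbb E|\widehat B|$ are bounded over all tilted fixed points.

Second, let $h_r',h_c'$ be the entropies of the marginals $(W,R)$ and $(B,U)$. The chain rule and the Gibbs variational principle give, for integrable $f$,

$$h_r\ge h_r'+\mathbb Ef(W,R,\xi)-\mathbb E\log\int e^{f(W,R,x)}\,\bar\nu(dx),\tag{12}$$

and likewise for columns.

## 3 MAIN RESULT

Define

$$Y_n=\Big(\frac1p\sum_j\delta_{(\widehat\beta_j,\beta_j)},\ \frac1p\|\widehat\beta-\beta\|^2\Big),\qquad \mathcal I_\nu(\pi,x)=\inf\{\mathcal H(\mathsf z):T(\mathsf z)=(\pi,x)\}.$$

**Theorem 1.** *Assume (A1)–(A3) with $\nu$ regular. There is $\ell_\nu\in(0,\infty]$ such that, for closed $\mathcal F$ and open $\mathcal O$,*

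$$\limsup_n\tfrac1n\log P(Y_n\in\mathcal F)\le-\min\{\inf_{\mathcal F}\mathcal I_\nu,\ \ell_\nu\},$$

$$\liminf_n\tfrac1n\log P(Y_n\in\mathcal O)\ge-\inf_{\mathcal O}\mathcal I_\nu\qquad\text{whenever }\inf_{\mathcal O}\mathcal I_\nu<\ell_\nu.$$

*If $\nu$ has a bounded density, then $\ell_\nu=\infty$, and $Y_n$ satisfies a full large deviation principle with speed $n$ and good rate function $\mathcal I_\nu$.*

Now let $\phi$ be continuous with $|\phi(b,b')|\le K(1+b^2+b'^2)$. This includes all pseudo-Lipschitz losses of order 2. To exclude a trivial case, suppose that $\phi(\eta(B+\tau_*Z;\theta_*),B)$ is not almost surely a function of $B$. Put

$$\mathcal I^\phi(x)=\inf\{\mathcal H(\mathsf z):\mathsf z\text{ delocalized},\ \mathbb E\phi(\widehat B,B)=x\}.$$

This function does not depend on $\nu$.

**Theorem 2.** *Under (A1)–(A3) alone, there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and either sign,*

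$$\lim_n\frac1n\log P\big(\pm(L_n-x_*)\ge\epsilon\big)=-\inf_{\pm(x-x_*)>\epsilon}\mathcal I^\phi(x)\ \in(-\infty,0).$$

Write $\mathcal I_\nu(x)=\inf_\pi\mathcal I_\nu(\pi,x)$ for the rate of the mean squared error.

**Theorem 3.** *(a) For every $\nu$ in (A1), $\mathcal I_\nu(\pi,x)\le\mathcal I_{\mathcal N}(\pi,x)$.*

*(b) If $\nu$ is symmetric with bounded density $f$, then*

$$\liminf_{x\to\infty}\,[\mathcal I_{\mathcal N}(x)-\mathcal I_\nu(x)]\ge\log\Big(2\sqrt\pi\int f^2\Big).$$

**Remark 1.** For uniform entries, the last bound is $\frac12\log(\pi/3)>0$. Large errors are then exponentially more likely than for Gaussian entries, although $\Lambda(t)\le t^2/2$ for all $t$.

**Remark 2.** Theorem 2 covers Rademacher designs and needs neither symmetry nor regularity. The exponents agree exactly at fixed $\epsilon$, and not only to leading order as $\epsilon\to0$. The width $\epsilon_0$ may depend on $\nu$.

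The theorems follow from the next two statements, which are proved in Section 4. Put $\hat h=\widehat\beta-\beta$ and $\hat r=y-X\widehat\beta$. A vector is *$\gamma$-compressible* if it lies within $\gamma\sqrt n$ of a vector with at most $\gamma n$ nonzero entries. Define

$$\Omega_\gamma=\{\|X\|\le1/\gamma,\ \|\hat h\|\le\sqrt n/\gamma,\ \text{neither }\hat h\text{ nor }\hat r\text{ is }\gamma\text{-compressible}\},$$

$$s_\alpha=\min\{\|Xz\|:\|z\|=1,\ \|z\|_0\le\alpha n\}.$$

**Lemma 2.** *There is $\ell_\nu\in(0,\infty]$, infinite if $\nu$ has a bounded density, such that for every $\alpha\in(0,1)$,*

$$\lim_{\gamma\downarrow0}\limsup_n\tfrac1n\log P(\Omega_\gamma^c\cup\{s_\alpha\le\gamma\})\le-\ell_\nu.$$

**Theorem 4.** *(a) Let $E_n\subset\Omega_\gamma$ be events with $\limsup_n n^{-1}\log P(E_n)=-\ell>-\infty$. There is a tilted fixed point with*

$$\mathcal H(\mathsf z)\le\ell,\qquad q,m\ge\gamma^2,\qquad q+\|a\|^2\le\gamma^{-2},$$

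*such that $Y_n\to T(\mathsf z)$ along some subsequence of outcomes in $E_n$.*

*(b) Suppose $\mathcal H(\mathsf z)<\ell_\nu$, and either $\nu$ is regular or $C=0$. Then every neighborhood $\mathcal O$ of $T(\mathsf z)$ satisfies $\liminf_n n^{-1}\log P(Y_n\in\mathcal O)\ge-\mathcal H(\mathsf z)$.*

**Proof of Theorem 1.** For the upper bound, apply Theorem 4(a) to $\Omega_\gamma\cap\{Y_n\in\mathcal F\}$ and use Lemma 2. The lower bound is Theorem 4(b).

Let $\ell_\nu=\infty$, and suppose $y_i\to y_\infty$ with $\mathcal I_\nu(y_i)\le\ell$. By the lower bound, slowly shrinking balls around $y_\infty$ have probability at least $e^{-n\ell-o(n)}$. This persists after intersection with $\Omega_\gamma$ for small $\gamma$, so Theorem 4(a) gives $\mathcal I_\nu(y_\infty)\le\ell$. Thus $\mathcal I_\nu$ is lower semicontinuous. On $\Omega_\gamma$, $Y_n$ stays in a compact set. Hence $Y_n$ is exponentially tight and $\mathcal I_\nu$ is good. ∎

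**Proof of Theorem 2.** If $Y_n\to T(\mathsf z)$, then Fatou's lemma applied to $K(1+(b-b')^2+b'^2)\pm\phi$ gives

$$\limsup_n|L_n-\mathbb E\phi(\widehat B,B)|\le K\|a\|^2.\tag{13}$$

Fix $\gamma$ and $\ell_1\in(0,\ell_\nu)$ such that $P(\Omega_\gamma^c)\le e^{-n\ell_1}$ for large $n$. The following claim says that localization does not help when the cost is small.

*Claim.* There is $\ell_0>0$ with the following property. If $\mathsf z$ obeys the bounds of Theorem 4(a) with $\ell=\ell_0$, and $|x-\mathbb E\phi(\widehat B,B)|\le K\|a\|^2$, then

$$\limsup_{x'\to x}\mathcal I^\phi(x')\le\mathcal H(\mathsf z).$$

It suffices to prove the conclusion eventually along every sequence of such points whose cost tends to zero. Put $s^2=\|a\|^2+\|\rho\|^2$.

*Step 1: Convergence of the parameters.* By (7), $C\to0$. For unit vectors $z$, functions of uniformly quadratic growth in $(W,G,z\cdot\xi)$ have asymptotically equal means under $Q_r$ and $P_r$. Indeed, the total variation distance tends to zero, the law of $W$ is fixed, and the entropy inequality makes the other squares uniformly integrable. The same holds for columns.

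Hence $m=\chi^2(\sigma^2+q+\|a\|^2+o(1))$. With (11), this keeps $\chi$ in a compact subset of $(0,\infty)$. Pair the equations (6) with $a/\|a\|$ and $\rho/\|\rho\|$. Under the reference laws, the first left side is $-\chi\|a\|$. The second is nonnegative, because $H$ is nondecreasing in $\rho\cdot\zeta$. It follows that $a,\rho\to0$.

Finally, $\Pi\to0$ gives $\chi-(1-k)\to0$. Every limit of $(\sqrt m/\chi,\lambda/\chi)$ therefore solves (3).

*Step 2: Localization costs at least $c_0s^2$.* Put $G'=G+a\cdot\xi/\sqrt q$ and $Z'=Z+\rho\cdot\zeta/\sqrt m$, and define

$$\mathcal H'=\mathrm{KL}(\operatorname{law}(W,G')\|p_W\otimes\mathcal N)+\delta^{-1}\mathrm{KL}(\operatorname{law}(B,Z')\|p_B\otimes\mathcal N)+\Pi(k,\chi).$$

Let $\Xi_z(t)=\log\int e^{t\,z\cdot x-(z\cdot x)^2/2}\,\bar\nu(dx)$. Then $\Xi_z(t)\le\kappa_0t^2\|z\|^2/2$. By Taylor expansion, $\Xi_z(t)/\|z\|^2\to(t^2-1)/2$ as $\|z\|\to0$, locally uniformly in $t$.

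Take $z=a/\sqrt q$ and $f=(G'+tR)\,z\cdot\xi-(z\cdot\xi)^2/2$ in (12). By (10), the row entropy in $\mathcal H$ exceeds that in $\mathcal H'$ by at least

$$t\,\mathbb E[R\,z\cdot\xi]-\mathbb E\,\Xi_z(G'+tR)\ \ge\ \frac{\|a\|^2}{2q}\big(2t\chi\sqrt q-t^2m\big)-o(s^2).$$

Here we used (5), (6), $C\to0$ and uniform integrability. Choose $t=\chi\sqrt q/m$.

For columns, use $z=\rho/\sqrt m$ and $Z'+tH$. The excess is at least

$$-\delta\|\rho\|^2\Big(\frac{t}{\chi\sqrt m}+\frac{t^2q}{2m}\Big)-o(s^2).$$

Choose $t=-\sqrt m/(\chi q)$. Together these give

$$\mathcal H\ge\mathcal H'+\frac{\chi^2\|a\|^2}{2m}+\frac{\|\rho\|^2}{2\chi^2q}-o(s^2).\tag{14}$$

*Step 3: Restoring the constraints costs $o(s^2)$.* We have $G'=(W-R/\chi)/\sqrt q$ and $Z'=(V+\chi H)/\sqrt m$. These formulas define $\mathcal H'\ge0$ for laws of $(W,R)$ and $(B,U)$ with $k\le1$ and any $\chi>0$, without imposing the other constraints. Let $\mathsf m$ be the vector of means of

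$$T_r=(R^2,WR),\qquad T_c=\big(H^2,VH,V^2,1\{\widehat B\ne0\},\phi(\widehat B,B)\big).$$

By (10), $\mathcal H'-h_r'-h_c'/\delta$ is a smooth function of $(\mathsf m,\chi)$ near the point $(\mathsf m_*,\chi_*)$ given by (3).

At that point, the conditional laws of $R$ and $U$ belong to the exponential families generated by $T_r$ and $T_c$. Their Gaussian tails make the averaged log-partition functions finite near the corresponding parameters. Discard any statistic that is a linear combination of the remaining ones plus a function of $B$. The log-partition functions are then $C^1$ and strictly convex. By Legendre duality, the minimum $\mathcal M(\mathsf m,\chi)$ of $\mathcal H'$ at fixed $(\mathsf m,\chi)$ is attained and is $C^1$ near $(\mathsf m_*,\chi_*)$. It is nonnegative and vanishes there, so its gradient vanishes there too.

A pair of laws gives a delocalized fixed point with loss $x'$ exactly when

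$$\mathbb E[(W-R)R]=\mathbb E[VH]/\delta,\qquad \mathbb E[VH]/\delta=\omega m-\chi q,\qquad \mathbb E\phi=x'.$$

This system has a surjective derivative in $(\mathsf m,\chi)$. The column moments adjust the last equation, $\chi$ then adjusts the second, and $\mathbb E[WR]$ adjusts the first.

By (6) and (8), our marginals violate the system by $O(s^2+|x'-x|)$. The implicit function theorem gives a solution within a distance of the same order. Moving to it changes $\mathcal M$ by $o(1)(s^2+|x'-x|)$. With (14), this proves the Claim. Starting from $(\mathsf m_*,\chi_*)$, the same argument shows that $\mathcal I^\phi(x)\to0$ as $x\to x_*$.

*Step 4: Conclusion.* For small $\epsilon$, the number $i_\epsilon=\inf_{x>x_*+\epsilon}\mathcal I^\phi(x)$ is less than $\min(\ell_0,\ell_1)$. Theorem 4(b) and (13) give $\liminf n^{-1}\log P(L_n\ge x_*+\epsilon)\ge-i_\epsilon$.

Let $-\ell$ be the corresponding limsup. Then $\ell\le i_\epsilon$, so intersecting with $\Omega_\gamma$ does not change it. Theorem 4(a) and (13) supply $\mathsf z$ and $x\ge x_*+\epsilon$ as in the Claim, with $\mathcal H(\mathsf z)\le\ell$. Hence $i_\epsilon\le\ell$. If $\ell=0$, Step 1 would force $x=x_*$, so $\ell>0$. The lower tail is identical. ∎

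**Proof of Theorem 3.** (a) Take a tilted fixed point for $\mathcal N$, and write $a=\|a\|\hat a$, $\rho=\|\rho\|\hat\rho$ with unit vectors $\hat a,\hat\rho$. Use $\hat a\cdot\xi$ and $\hat\rho\cdot\zeta$ as the new coordinates of index 0, followed by independent variables of law $\nu$. Replace $a,\rho,C$ by the single entries $a_0=\|a\|$, $\rho_0=\|\rho\|$, $C_{00}=\hat\rho^TC\hat a$. This is a tilted fixed point for $\nu$ with the same output. By data processing and $\kappa_0\ge1$, its cost is no larger.

(b) Consider laws of $(W,R)$ and $(B,U)$ as in Section 2.2, with $k\le1$ and $c=\mathbb E[(W-R)R]=\mathbb E[VH]/\delta$. Let $\mathcal K_*$ be the infimum over such pairs of

$$\mathcal K=h_r'+\frac1\delta\Big[h_c'+\frac12\log(2\pi m)+\frac{\mathbb EV^2}{2m}\Big]-D(k).$$

This infimum is finite. Indeed, $h_r'\ge-\frac12\log(2\pi em)$, the Gibbs principle bounds the bracket below by $-\mathbb E|\widehat B|-\log(1+1/\lambda)$, and (11) applies.

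For $\nu=\mathcal N$, apply (12) to the two Gaussian log-densities in $\Gamma$. Integration over $\xi,\zeta$ raises their variances to $q+\|a\|^2=x/\delta$ and $m+\|\rho\|^2$. Bound the first density by its maximum, and add independent Gaussian noise of variance $\|\rho\|^2$ to $R$. This does not increase $h_r'$, and by (11) it produces a pair of the above kind. Therefore

$$\mathcal I_{\mathcal N}(x)\ge\tfrac12\log(2\pi x/\delta)+\mathcal K_*.\tag{15}$$

For $\nu$, fix a nearly optimal pair. The variable $Y=W-R-cR/m$ is orthogonal to $R$. Approximate it in $L^2$ by a bounded function $\tilde Y$ of $(W,R)$ that is also orthogonal to $R$. Let $\tilde G$ be an independent standard normal variable conditioned on a large symmetric interval. Set

$$\alpha=\sqrt{x/\delta-q},\qquad a=\tfrac{\alpha}{\sqrt2}(0,1,-1,0,\dots),\qquad \rho=0,\qquad C=0.$$

Draw $\zeta\sim\bar\nu$ independently, and draw $\xi$ from $\bar\nu$ conditioned on $a\cdot\xi=\tilde Y-\sqrt q\,\tilde G$. Symmetry gives $\mathbb E[\xi_1+\xi_2\mid\xi_1-\xi_2]=0$, so (6) and (8) hold.

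The density $\tilde f$ of $(\xi_1-\xi_2)/\sqrt2$ under $\bar\nu$ is continuous, and $\tilde f(0)=\sqrt2\int f^2$. Writing $\operatorname{Ent}$ for differential entropy, we get, as $x\to\infty$,

$$h_r=h_r'+\log\alpha-\operatorname{Ent}(\sqrt q\,\tilde G)-\log\tilde f(0)+o(1).$$

Also $A_r-cR/m=Y-\tilde Y+\sqrt q\,\tilde G$. The first two terms of $\Gamma$ thus cancel the differential entropy, up to an arbitrarily small error. By (9),

$$\mathcal I_\nu(x)\le\tfrac12\log(x/\delta)-\log\tilde f(0)+\mathcal K_*+o(1).$$

Comparison with (15) proves (b). ∎

## 4 VOLUME ESTIMATES

### 4.1 Proof of Lemma 2

We use the net argument of [Rudelson and Vershynin, 2008] and the following standard facts. In this subsection $\xi$ has i.i.d. coordinates of law $\nu$.

- $P(\|X\|>M)\le e^{-c_0M^2n}$ for large $M$.
- For unit $z$, the fourth moment bound gives $P(\pm z\cdot\xi>c_0)\ge c_0$.
- If $\nu$ has a bounded density, so does $z\cdot\xi$, uniformly over unit $z$ [Rudelson and Vershynin, 2015].
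- If $P(|z\cdot\xi|\le t)\le Kt$ for all $t\ge\gamma$, then $P(\|Xz\|\le2\gamma)\le(K\gamma)^n$.

*Singular values.* Work on $\|X\|\le M$. For small $\vartheta$, the second fact and a net give $\|Xz\|\ge c_0$ for all unit $z$ within $\vartheta$ of a $\vartheta n$-sparse vector, except with probability $e^{-c_0n}$. For any other unit $z$, condition on the variables attached to its $\vartheta n$ largest coordinates. The Berry–Esseen theorem verifies the hypothesis of the last fact. A union bound over a $\gamma/M$-net then contributes

$$2^p(KM/\gamma)^{\alpha n}(K\gamma)^n,$$

whose exponent tends to $-\infty$ as $\gamma\to0$. With a bounded density, this last bound covers all $z$, and $M$ can be arbitrarily large.

*Norms.* Comparing the objective at $\widehat\beta$ and $\beta$ gives $\|\hat r\|^2+\|\hat h\|_1\le Kn$. Let $S$ hold the $\min(p,\lfloor n/2\rfloor)$ largest entries of $\hat h$. Then $\|\hat h_{S^c}\|\le K\sqrt n$ and $s_{1/2}\|\hat h_S\|\le K(1+\|X\|)\sqrt n$. Enlarging $M$, we may therefore assume $\|\hat h\|\le M\sqrt n$.

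*Compressibility.* Choose $t_0\in(0,\lambda]$ so that $\beta$ and $w$ each have at least $t_0n$ entries of modulus at least $t_0$. Define

$$\varpi(\Delta)=\sup\{P(|z\cdot\xi-t|\le\Delta):z\text{ arbitrary},\ |t|\ge t_0\}.$$

The second fact gives $\varpi(t_0/2)<1$. With a bounded density, the third fact and Chebyshev's inequality give $\varpi(\Delta)\to0$ as $\Delta\to0$.

Fix $\Delta$. Suppose $t_0n-o(n)$ independent variables of the form $z\cdot\xi$ lie within total squared distance $o(n)$ of targets of modulus at least $t_0$. Then all but $o(n)$ of them lie within $\Delta$ of their targets. This has probability at most

$$e^{o(n)}\varpi(\Delta)^{t_0n}.\tag{16}$$

The same holds with $o_\gamma(1)n$ in place of $o(n)$. Also, the $\gamma$-compressible vectors of norm $O(\sqrt n)$ have a $2\gamma\sqrt n$-net of $\gamma n$-sparse vectors, of size $e^{o_\gamma(1)n}$.

Suppose $\hat h$ is near a net point $h'$. Condition on the columns in the support of $h'$. Among the other indices with $|\beta_j|\ge t_0$, all but $o_\gamma(1)n$ have $\operatorname{sign}\widehat\beta_j=\operatorname{sign}\beta_j$. On these indices, optimality makes $X_j^T(w-Xh')$ close in mean square to $\lambda\operatorname{sign}\beta_j$. So (16) applies.

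Now suppose $\hat r$ is near a net point $r'$. Fix a small $\vartheta$ and take $\gamma\ll\vartheta$. If $\|\widehat\beta\|_0\le\vartheta n$, approximate $\widehat\beta$ by a net point $b'$ as well. Then $X(b'-\beta)$ is close to $w$ off the support of $r'$, and (16) applies with $o_\vartheta(1)n$.

If $\|\widehat\beta\|_0>\vartheta n$, then $\|\hat r\|^2\ge\lambda^2\vartheta n/M^2$. Optimality gives $\hat r^Ty\ge\|\hat r\|^2$, and (A3) gives $\hat r^Tw=o_\gamma(1)n$. Hence $r'^TX\beta\ge\lambda^2\vartheta n/(2M^2)$. This has exponentially small probability, with an exponent independent of $\gamma$.

For a bounded density we need more in this last case. At least $\vartheta n/2$ entries of $X^Tr'$ lie within $\Delta'$ of $\pm\lambda$, where $\Delta'$ is arbitrarily small once $\gamma$ is small. This has probability at most $2^p(2\varpi(\Delta'))^{\vartheta n/2}$.

After summing over the nets, every case has a positive exponent that does not depend on $\alpha$. With a bounded density, every exponent can be made arbitrarily large. ∎

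### 4.2 Three Estimates

A *frame* consists of deterministic sets $I\subset[n]$, $J\subset[p]$ of size $o(n)$ and unit vectors $e_0,\dots,e_N\in\mathbb R^I$, $f_0,\dots,f_N\in\mathbb R^J$, where $N\to\infty$. Each family has disjoint supports. Vectors of positive index are coordinate vectors, and $\|e_0\|_\infty,\|f_0\|_\infty\to0$. Put

$$X^\circ=X_{I^cJ^c},\qquad \boldsymbol\xi_j=\sqrt n(Xf_j)_{I^c},\qquad \boldsymbol\zeta_i=\sqrt n(X^Te_i)_{J^c},\qquad C^n_{ij}=e_i^TXf_j.$$

These four arrays are independent. Padded with zeros, the rows of $\boldsymbol\xi$ and of $\boldsymbol\zeta$ are i.i.d., and their laws tend to $\bar\nu$ by the central limit theorem.

Given $a,\rho$ and $x=(u,r)\in\mathbb R^{J^c}\times\mathbb R^{I^c}$, set $b=\eta(u;\lambda)$, $v=u-b$, $h=b-\beta_{J^c}$, and

$$\mathbf A_r=w_{I^c}-r-\sum_{j\le N}a_j\boldsymbol\xi_j,\qquad \mathbf A_c=v-\sum_{i\le N}\rho_i\boldsymbol\zeta_i,$$

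$$F(x)=(X^\circ h-\mathbf A_r,\ \mathbf A_c-X^{\circ T}r).$$

The equation $F=0$ expresses optimality outside $I$ and $J$. Let $g$ have i.i.d. coordinates with density $1/(\pi\cosh t)$, and let $\Psi_\varepsilon$ be the density of $\varepsilon g$. Then $\log\Psi_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz in $\ell_1$, and

$$P(\|\varepsilon g\|_1>\sqrt\varepsilon\,n)\le e^{Kn-n/(2\sqrt\varepsilon)}.\tag{17}$$

**Lemma 3.** *Fix $t\in(0,1]$ and $\Delta>0$. With probability at least $1-e^{-c_0n^2}$, for all column sets $S$, the quantities*

$$\tfrac1n\log\det(X_S^{\circ T}X_S^\circ+t),\qquad \tfrac tn\operatorname{tr}(X_S^{\circ T}X_S^\circ+t)^{-1}$$

*are within $\Delta$ of their Marchenko–Pastur values $D_t(k)$ and $d_t(k)$, where $k=|S|/n$. As $t\downarrow0$, we have $D_t(k)\downarrow D(k)$ and $d_t(k)\to0$ if $k\le1$, whereas $D_t(k)\to-\infty$ if $k>1$.*

*Proof.* Both are linear statistics of the singular values, for functions that are differences of convex Lipschitz functions. For independent bounded entries, such statistics concentrate at speed $n^2$ [Guionnet and Zeitouni, 2000].

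Truncating the standardized entries at a large constant changes $X^\circ$ by an arbitrarily small multiple of $\sqrt n$ in Frobenius norm, except with probability $e^{-c_0n^2}$. This changes the statistics arbitrarily little. Now take a union bound over the at most $2^p$ sets. The limits in $t$ are standard Marchenko–Pastur integrals, with $D(k)=\int_0^k\log(1-s)\,ds$. ∎

**Lemma 4.** *Give $(r,\boldsymbol\xi)$ the product of Lebesgue measure and the law of $\boldsymbol\xi$. Let $\hat\mu$ be the empirical law of the rows of $(w_{I^c},r,\boldsymbol\xi)$. Let $\mu_r$ have first marginal $p_W$ and $R\in L^2$.*

*(a) The set where $\|r\|^2\le Kn$ and $\hat\mu$ is within $\Delta$ of $\mu_r$ has measure at most $e^{-n(h_r-o_\Delta(1))}$. If $h_r=\infty$, the exponent tends to $-\infty$ as $\Delta\to0$.*

*(b) If $h_r<\infty$, then for any fixed finite set of coordinates, the set where their marginals under $\hat\mu$ and $\mu_r$ are within $\Delta$ in $W_2$ has measure at least $e^{-nh_r-o(n)}$.*

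*The same holds for columns with $h_c/\delta$, also with an extra finite-valued coordinate under counting measure.*

*Proof.* Consider i.i.d. variables paired with deterministic labels whose empirical law converges. Their joint empirical law satisfies Sanov's theorem, with the first marginal prescribed [Dawson and Gärtner, 1987, Thm. 3.5]. A Skorokhod coupling extends this to weakly converging sampling laws.

Apply this with the density $e^{-|r|}/2$ in place of Lebesgue measure. The mean of $|r|$ is weakly continuous under a second moment bound, so we can change back to Lebesgue measure. This proves (a).

For (b), in a small weak neighborhood only a fraction $\vartheta$ of the sampled rows lies outside a large box. Fix their positions and resample them in a fixed bounded set. This costs $e^{o_\vartheta(1)n}$ and gives closeness in $W_2$. ∎

**Lemma 5.** *Let $h,r,\mathbf A_r,\mathbf A_c$ be deterministic, with $\|h\|_\infty+\|r\|_\infty=o(\sqrt n)$. Let $(A_r,R)$ and $(A_c,H)$ be square integrable and satisfy (8), with $q,m>0$.*

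*(a) Suppose the empirical laws of $(\mathbf A_r,r)$ and $\mathbf A_c$ are within $\Delta$ of the laws of $(A_r,R)$ and $A_c$. Suppose also that $\|h\|^2/n$ and $\|r\|^2/n$ are within $\Delta$ of $q$ and $m$. Then $\mathbb E\Psi_\varepsilon(F)\le e^{-n(\Gamma-o_{\varepsilon+\Delta}(1))}$.*

*(b) If the empirical laws of $(\mathbf A_r,r)$ and $(\mathbf A_c,h)$ converge to their targets in $W_2$, then $\mathbb E\Psi_\varepsilon(F)\ge e^{-n(\Gamma+K\varepsilon)-o(n)}$ for small $\varepsilon$.*

*Proof.* As a function of $\sqrt nX^\circ_{lj}$, the $i$th derivative of $\log\Psi_\varepsilon(F)$ is bounded by $b_{lj}^i$ for $i\le3$, where

$$b_{lj}=\frac{|h_j|+|r_l|}{\varepsilon\sqrt n}=o(1).$$

Condition on the other entries and expand $\Psi_\varepsilon(F)$ to second order. Replacing this entry by a Gaussian multiplies the expectation by $1+O(b_{lj}^3)$. Since $\sum b_{lj}^2=O(n)$, the total factor is $e^{o(n)}$. We may thus take $X^\circ$ Gaussian.

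Put $q_n=\|h\|^2/n$ and $m_n=\|r\|^2/n$. The vector $(X^\circ h,X^{\circ T}r)$ lies in the hyperplane $\{(z,z'):z^Tr=z'^Th\}$. The component of $X^\circ h$ orthogonal to $r$ is independent of $X^{\circ T}r$. Up to a bounded factor, the density on the hyperplane is therefore

$$(2\pi q_n)^{-|I^c|/2}(2\pi m_n)^{-|J^c|/2}\exp\Big(-\frac{\min_t\|z-tr\|^2}{2q_n}-\frac{\|z'\|^2}{2m_n}\Big).\tag{18}$$

Add an independent uniform variable on $[-1,1]$ in the normal direction. This changes $\Psi_\varepsilon$ by a factor $e^{O(\sqrt n/\varepsilon)}$ and gives a density $\varphi$ on a slab. With $\mathbf A=(\mathbf A_r,\mathbf A_c)$,

$$\mathbb E\Psi_\varepsilon(F)=e^{o(n)}\,\mathbb E\varphi(\mathbf A+\varepsilon g).$$

For (a), use (17) and $\varphi\le e^{Kn}$ to restrict to $\|\varepsilon g\|_1\le\sqrt\varepsilon n$. Such a shift changes empirical laws by $o_\varepsilon(1)$. The functionals $\mathbb EA_c^2$ and $\min_t\mathbb E(A_r-tR)^2$ are weakly lower semicontinuous at laws with $R\not\equiv0$. So (18) gives the bound.

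For (b), equation (8) puts $\mathbf A$ within $o(\sqrt n)$ of the hyperplane. Projecting it there costs $e^{o(n)}$. With probability at least $1/2$, the point $\mathbf A+\varepsilon g$ is then in the slab and $\|g\|\le K\sqrt n$. On that event the exponent in (18) changes by at most $K\varepsilon n$. ∎

### 4.3 Proof of Theorem 4(a)

We may shrink $E_n$, along a subsequence and without changing $\ell$, so that a given statistic with values in a compact metric space converges uniformly. To do so, cover the space by $n$ balls of vanishing radius and keep the likeliest. We may likewise fix any statistic that takes $e^{o(n)}$ values.

*Step 1: A frame.* Arrange that the empirical laws of $\hat h$ and $\hat r$ converge. Arrange also that their norms, and their entries ranked by modulus, converge after division by $\sqrt n$. Call the ranked limits $(a_j)_{j\ge1}$ and $(\rho_i)_{i\ge1}$.

Let $J$ and $I$ hold the $L$ largest entries of $\hat h$ and $\hat r$. If $L/n\to0$ slowly enough, the remaining entries converge in $W_2$. Their squared norms divided by $n$ have limits $q,m\ge\gamma^2$.

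If $N\to\infty$ slowly enough, the first $N$ rescaled entries converge in $\ell^2$. The next $L-N$ entries are uniformly $o(\sqrt n)$. Their norms divided by $\sqrt n$ have limits, which we call $a_0$ and $\rho_0$. Rounding these entries to integers changes the vectors by $O(\sqrt L)$ and leaves $e^{o(n)}$ choices of positions and values. Fixing one choice gives a frame with

$$\hat h_J=\sqrt n\sum_{j\le N}a_jf_j+o(\sqrt n),\qquad \hat r_I=\sqrt n\sum_{i\le N}\rho_ie_i+o(\sqrt n).\tag{19}$$

If $a_0=0$, take $f_0$ constant on its block, and similarly for $e_0$.

Put $\hat u=\widehat\beta+X^T\hat r$ and $\hat s=\operatorname{sign}\widehat\beta$. Arrange that $C^n_{ij}\to C_{ij}$, and that the empirical laws of $(w,\hat r,\boldsymbol\xi)$ on $I^c$ and $(\beta,\hat s,\hat u,\boldsymbol\zeta)$ on $J^c$ converge. The bound $\|\sum_jz_j\boldsymbol\xi_j\|\le\sqrt n\|z\|/\gamma$, and its analogue for $\boldsymbol\zeta$, give tightness and control the tails of the series. The rows and columns of $C^n$ have norm at most $1/\gamma$. Let $k=\lim\|\widehat\beta\|_0/n$.

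*Step 2: The constraints.* At $\hat x=(\hat u_{J^c},\hat r_{I^c})$, (19) gives $\|F(\hat x)\|=o(\sqrt n)$. Computing $r^TX^\circ h$ in two ways yields (8). Next,

$$f_j^TX^T\hat r=o(\sqrt n),\qquad e_i^T(X\hat h+\hat r)=e_i^Tw=o(\sqrt n),$$

by $\|X^T\hat r\|_\infty\le\lambda$ and (A3). Inserting (19) yields (6). Products pass to the limit because $h,r$ are uniformly square integrable and the other factors are bounded in mean square.

*Step 3: One solution forces a large volume of approximate solutions.* For $s\in\{-1,0,1\}^{J^c}$ with support $S$, define the affine map $F_s$ by using $b_l=|s_l|(u_l-\lambda s_l)$ in $F$. For $s=\hat s_{J^c}$ it agrees with $F$ at $\hat x$.

Let $M_t$ be the derivative of $F_s+(0,tb)$. Block elimination gives $|\det M_t|=\det(X_S^{\circ T}X_S^\circ+t)$ and $\|M_t^{-1}\|\le K/t$. Writing $g=(g_1,g_2)$, the $u_S$-component of $M_t^{-1}g$ is

$$z=(X_S^{\circ T}X_S^\circ+t)^{-1}(X_S^{\circ T}g_1+g_{2,S}).$$

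For $t\le1$, it follows that $\mathbb E_g\|tz\|^2\le Kt\operatorname{tr}(X_S^{\circ T}X_S^\circ+t)^{-1}$. Take $\varepsilon=t^2$ and $x=\hat x+\varepsilon M_t^{-1}g$. Then

$$F_s(x)=F(\hat x)+\varepsilon g-\varepsilon(0,tz).$$

Work on the event of Lemma 3. With $g$-probability at least $1/2$,

$$\|tz\|_1\le Kn\sqrt{d_t(k)}+o(n),\qquad \|x-\hat x\|\le Kt\sqrt n,\qquad \|x-\hat x\|_\infty\le n^{1/3}.$$

The last bound follows from fourth moments. Let $\mathcal B$ be the set of $x$ satisfying the last two bounds. Changing variables from $x$ to $g$ and using the Lipschitz bound on $\log\Psi_\varepsilon$, we obtain

$$\int_{\mathcal B}\Psi_\varepsilon(F_s(x))\,dx\ge\exp\big(-n[D_t(k)+K\sqrt{d_t(k)}]-o(n)\big).\tag{20}$$

*Step 4: Expectation.* On $E_n$, every $x\in\mathcal B$ satisfies the closeness conditions of Lemmas 4(a) and 5(a), with $\Delta=o_t(1)$. Enlarge the integral in (20) to all $(s,x)$ satisfying those conditions. This region depends only on $\boldsymbol\xi,\boldsymbol\zeta$. By independence and the two lemmas, the enlarged integral has expectation at most

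$$\exp\big(-n[h_r+h_c/\delta+\Gamma-o_t(1)]\big),$$

where for now $h_c$ includes the sign coordinate.

The independent variables $C^n_{ij}$ satisfy

$$\log\mathbb Ee^{n\theta C^n_{ij}}=\sum_{l,l'}\Lambda\big(\theta\sqrt n\,e_i(l)f_j(l')\big)\le n\kappa_{ij}\theta^2/2+o(n).$$

For $(0,0)$ this is the definition of $\kappa_0$. Otherwise the sum has $o(n)$ nonzero terms, and $\Lambda(u)\le(\kappa_\infty+\Delta)u^2/2+K_\Delta$ for every $\Delta>0$.

Apply Chernoff's bound to any finite set of these variables, and Markov's inequality to the enlarged integral. Letting $t\to0$ and then enlarging the finite set gives $k\le1$ and

$$\ell\ge h_r+h_c/\delta+\Gamma-D(k)+\sum_{i,j}C_{ij}^2/(2\kappa_{ij}).$$

In particular, the entropies are finite and $C$ is Hilbert–Schmidt. Thus $U$ has a density, so the limiting sign is almost surely $\operatorname{sign}\eta(U;\lambda)$ and can be dropped from $h_c$. Lemma 1 gives the required point. Its output is $\lim Y_n$ by (19). ∎

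### 4.4 Proof of Theorem 4(b)

*Step 1: We may assume $k<1$.* For fixed $a,\rho,C$, the constraints (6) and (8) are linear in $(\mu_r,\mu_c)$. The entropies are convex, and the other terms of (9) are continuous along mixtures. It is therefore enough to construct one feasible pair with $k<1$ and finite entropies, and mix in a small amount of it.

Toss an independent fair coin. Replace $(\widehat B,V)$ either by $(2\widehat B,V)$ or by $(0,(1-\vartheta)V+\vartheta V')$, where $V'$ is independent and uniform on $[-\lambda,\lambda]$. This halves $k$, keeps the entropy finite, and preserves $\mathbb E[\zeta H]$ and $\mathbb E[V\widehat B]$. It violates (8) by $O(\vartheta)$.

To repair (8), multiply $R-\mathbb E[R\mid W,\xi]$, which is nonzero, by a factor close to 1. This preserves $\mathbb E[WR]$ and $\mathbb E[\xi R]$, and can move $\mathbb ER^2$ in either direction.

Now assume $k<1$. Since $U$ has a density, we can choose $t_1>0$ and $\alpha_1<\alpha<1$ with $P(|V|\ge\lambda-t_1)/\delta<\alpha_1$. By Lemma 2, fix $\gamma$ such that

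$$\limsup_n\tfrac1n\log P(\|X\|>1/\gamma\text{ or }s_\alpha\le\gamma)<-\mathcal H(\mathsf z).\tag{21}$$

The small parameters below are chosen after $\gamma$.

*Step 2: Planting $C$.* Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Duality gives $\inf_{t\ne0}\Lambda^*(t)/t^2=1/(2\kappa_0)$. Choose a nearly optimal $t$ in the interior of the domain of $\Lambda^*$, and put $L=\lfloor\sqrt n|C_{00}/t|\rfloor$. If $C_{00}=0$, use $t=0$ and $L=\lfloor\sqrt n\rfloor$.

Take a frame with $|I|=|J|=L+N$ in which $e_0,f_0$ are constant on $L$ coordinates. Choose their signs so that $t\,e_0(l)f_0(l')$ has the sign of $C_{00}$.

Tilt the standardized entries in their $L\times L$ block to have mean $t$. This costs $L^2\Lambda^*(t)+o(n)$ in the exponent. Under the tilted law, the fluctuation of the block, applied to $e_0$ or $f_0$, has mean squared norm $O(L/n)=o(1)$.

For $(i,j)\ne(0,0)$, require $X_{ll'}=(C_{ij}+o(1))e_i(l)f_j(l')$ throughout the block. This costs $nC_{ij}^2/(2\kappa_\infty)+o(n)$. For $C_{ij}=0$ that is immediate. Otherwise $\kappa_\infty>0$, and regularity and the Gärtner–Ellis theorem give a large deviation principle for $\xi/M$, with $\xi\sim\nu$, at speed $M^2$ with rate $x^2/(2\kappa_\infty)$. Apply it to each entry with $M=\sqrt n|e_i(l)f_j(l')|\to\infty$.

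Let $N\to\infty$ slowly. With an exponent arbitrarily close to $\sum C_{ij}^2/(2\kappa_{ij})$, we obtain for all $i,j\le N$

$$X_{IJ}f_j=\sum_{i\le N}C_{ij}e_i+o(1/N),\qquad X_{IJ}^Te_i=\sum_{j\le N}C_{ij}f_j+o(1/N).\tag{22}$$

*Step 3: An approximate solution in $\ell_1$.* Let $\mathcal T$ be the set of $(x,\boldsymbol\xi,\boldsymbol\zeta)$ whose row and column empirical laws, up to index $N$, are within $o(1/N)$ of $\mu_r,\mu_c$ in $W_2$. If $N$ grows slowly enough, Lemma 4(b) gives $\mathcal T$ measure at least $e^{-n(h_r+h_c/\delta)-o(n)}$. On $\mathcal T$, Lemma 5(b) applies uniformly, and the support $S$ of $b$ satisfies $|S|/n\to k$.

The piecewise affine map $F^\varepsilon=F+(0,\varepsilon^2b)$ is injective. Indeed, two points with the same image satisfy

$$\langle v-v',b-b'\rangle+\varepsilon^2\|b-b'\|^2+\|X^\circ(b-b')\|^2=0.$$

All three terms are nonnegative. Hence $b=b'$, and then $r=r'$ and $v=v'$.

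Integrate over the section of $\mathcal T$ at $(\boldsymbol\xi,\boldsymbol\zeta)$. A change of variables and (17) give

$$\int_{\mathcal T}\Psi_\varepsilon(F^\varepsilon)\det(X_S^{\circ T}X_S^\circ+\varepsilon^2)\,dx\le1\{\exists x\in\mathcal T:\|F^\varepsilon(x)\|_1\le\sqrt\varepsilon n\}+e^{Kn-n/(2\sqrt\varepsilon)}.$$

On $\mathcal T$ we have $\Psi_\varepsilon(F^\varepsilon)\ge e^{-K\varepsilon n}\Psi_\varepsilon(F)$. Take expectations and use Lemmas 3–5. The exceptional event of Lemma 3 is negligible, because $\sup\Psi_\varepsilon$ and the volume of integration are $e^{O(n)}$. For small $\varepsilon$, we obtain

$$P\big(\exists x\in\mathcal T:\|F(x)\|_1\le2\sqrt\varepsilon n\big)\ge e^{-n[h_r+h_c/\delta+\Gamma-D(k)+K\varepsilon]-o(n)}.\tag{23}$$

*Step 4: From $\ell_1$ to $\ell_2$.* By (21), we may add the condition $\|X^\circ\|\le1/\gamma$ in (23). At most $2\varepsilon^{1/4}n$ coordinates of $F(x)$ exceed $\varepsilon^{1/4}$ in modulus. At a cost $e^{o_\varepsilon(1)n}$, fix the corresponding sets $I'$ of rows and $J'$ of columns. Resample these rows and columns of $X^\circ$ independently. This preserves the law of the matrix.

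By convergence in $W_2$, the restrictions of $h,r,\mathbf A_r,\mathbf A_c$ to these sets have norm $o_\varepsilon(1)\sqrt n$. On the retained coordinates, removing the old entries changes $F$ by at most $(\|h_{J'}\|+\|r_{I'}\|)/\gamma$. The new entries contribute expected squared norm at most

$$K\big(|I'|+|J'|+\|h_{J'}\|^2+\|r_{I'}\|^2\big).$$

So (23) holds with the condition $\|F(x)\|\le o_\varepsilon(1)\sqrt n$, and with error $o_\varepsilon(1)n$ in the exponent. Intersect this event with the independent event (22).

*Step 5: The localized equations.* Extend $b,r$ to full vectors by

$$\bar b_J=\beta_J+\sqrt n\sum_{j\le N}a_jf_j,\qquad \bar r_I=\sqrt n\sum_{i\le N}\rho_ie_i.$$

Extend $v$ to some $\bar v\in\lambda\partial\|\bar b\|_1$. Then $\|\bar v_J\|+\|w_I\|=o(\sqrt n)$. By (6), (22) and the definition of $\mathcal T$, the projection of $X^T\bar r$ onto the span of the $f_j$ is $o(\sqrt n)$. So is the projection of $X(\bar b-\beta)+\bar r$ onto the span of the $e_i$.

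It remains to control the part of $X_{I^cJ}^Tr$ that is supported on the block of $f_0$ and orthogonal to $f_0$. In each row of $I^c$, permute the entries of that block uniformly and independently. This preserves the law of $X$ and leaves $X^\circ,\boldsymbol\xi,\boldsymbol\zeta,X_{IJ}$ unchanged.

The permuted submatrix has squared Frobenius norm at most $2L$, except with probability $e^{-c_0nL}$. After projection, its rows are conditionally independent and centered. The entries of $r$ of modulus at most $\log n$ thus contribute conditional mean square at most $2L\log^2n=o(n)$. The other entries of $r$ have norm $o(\sqrt n)$, so they are negligible when $\|X\|\le1/\gamma$. Treat the block of $e_0$ in the same way.

Using (21), we conclude that for every small $\Delta>0$, with probability at least $e^{-n(\mathcal H(\mathsf z)+\Delta)}$, there are such $\bar b,\bar v$ with

$$\|X^T(y-X\bar b)-\bar v\|\le\Delta\sqrt n,\qquad \|X\|\le1/\gamma,\qquad s_\alpha>\gamma.$$

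The empirical law and mean squared error of $\bar b$ tend to $T(\mathsf z)$.

*Step 6: Every minimizer is close to $\bar b$.* This is the stability argument of [Bayati and Montanari, 2012, Lemma 3.1], also used in [Rush, 2020, Lemma 4]. Put $z=\widehat\beta-\bar b$ and $S_1=\{j:|\bar v_j|>\lambda-t_1\}$, so that $|S_1|\le\alpha_1n$. Comparing objectives gives

$$\tfrac12\|Xz\|^2+t_1\|z_{S_1^c}\|_1\le\Delta\sqrt n\,\|z\|.\tag{24}$$

Form $S_2$ by adding to $S_1$ the $\lfloor(\alpha-\alpha_1)n\rfloor$ largest remaining entries of $z$, or all of them if fewer remain. Then $\|z_{S_2^c}\|\le K\Delta\|z\|$. For small $\Delta$,

$$\|Xz\|\ge\gamma\|z_{S_2}\|-\|z_{S_2^c}\|/\gamma\ge\gamma\|z\|/2.$$

By (24), $\|z\|\le8\Delta\sqrt n/\gamma^2$. Since $\gamma$ was fixed first, $Y_n\in\mathcal O$ for small $\Delta$ and large $n$. Letting $\Delta\to0$ completes the proof. ∎

## 5 DISCUSSION

The state evolution equations determine the exponential probability of their own failure, once their noise laws may be tilted and localized terms are added. Near the prediction, localization costs more than it saves, by (14). The exponent is therefore the same for all sub-Gaussian designs there. Far from the prediction, two nearly equal columns can be cheaper than any Gaussian mechanism.

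The results have three limitations. For laws without a bounded density, Theorem 1 stops at a positive level $\ell_\nu$, and Lemma 2 cannot remove this cutoff: two given Rademacher columns coincide with probability $2^{-n}$. The width $\epsilon_0$ in Theorem 2 comes from compactness and is not explicit. Finally, the probabilities are conditional on the signal and noise, so they do not include deviations of those empirical laws.
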